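# Sharp Size Bounds for Reduced Krylov Bases of Nonsymmetric and Indefinite Two-Term Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many vectors a reduced Krylov basis needs for a uniformly well-posed problem $(\theta_1(\mu)A_1+\theta_2(\mu)A_2)u_\mu=f$ on a connected parameter set. The preconditioners are exact inverses at $L$ parameter values, and $\kappa$ is the ratio of the continuity constant to the inf-sup constant. The method converges geometrically without any field-of-values condition. For large $\kappa$, $L\le\kappa$, and relative accuracy $\varepsilon\le\kappa^{-3}$, the worst-case basis size with optimally chosen preconditioners is $Le^{\pi^2\kappa/(4L)}\log(1/\varepsilon)$, up to absolute constant factors. For coercive nonsymmetric problems it is $L\,2^{\pi\kappa/(2L)}\log(1/\varepsilon)$. The Kolmogorov width reaches the same accuracy in dimension $O(\kappa\log(1/\varepsilon))$, so a single Krylov subspace can be exponentially far from optimal. An exponential gap also occurs for a convection-diffusion-reaction equation on the whole plane with a Gaussian source and a varying wind.

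**Key words.** reduced basis method, parametric PDEs, Krylov subspace method, inf-sup condition, Kolmogorov width, lower bound

## 1. Introduction

Design and control problems often require solving one Partial Differential Equation (PDE) $A(\mu)u_\mu=f$ for many parameters $\mu\in\mathcal P$. A Reduced Basis Method builds a small subspace offline and computes all approximate solutions in it online. Building this subspace from snapshots requires a new factorization or preconditioner for each snapshot. It is therefore attractive to extract many basis vectors from one factorization.

The *Reduced Krylov Basis Methods* (RKBMs) of Li, Zikatanov, and Zuo [13] do this. For
$$A(\mu)=\theta_1(\mu)A_1+\theta_2(\mu)A_2,\qquad B=A(\mu_0)^{-1},$$
they observe that the systems $BA(\mu)u_\mu=Bf$ share one Krylov subspace, and they use it as the reduced space. For symmetric positive-definite (SPD) problems, their estimate gives a basis size polynomial in the stability ratio $\kappa$. For nonsymmetric and indefinite problems, their standing assumption is a uniform inf-sup condition, but their estimates need more. The GMRES-type bound [13, Theorem 3.1], which follows Elman [7], requires the field of values of $BA(\mu)$ to lie in the right half-plane. The BiCG-type bound assumes a reduced inf-sup condition and leaves the best approximation error to be estimated.

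In this work we determine what the inf-sup condition alone gives when $\mathcal P$ is connected. We allow $L$ preconditioners of the form $A(\mu_l)^{-1}$. For large $\kappa$, $L\le\kappa\ell$, and $\varepsilon\le\kappa^{-3}$, the worst-case basis size is, up to constant factors,
$$L\exp\Big(\frac{\pi\kappa\ell}{4L}\Big)\log\frac1\varepsilon. \tag{1.1}$$
For a fixed coefficient curve $\mu\mapsto(\theta_1(\mu),\theta_2(\mu))$ that is a Lipschitz graph in polar coordinates, $\ell$ is an explicit length of the curve. The worst case over all connected parameter sets is $\ell=\pi$. For coercive problems it is $\ell=2\log2$. See Theorem 4.3.

Thus the field-of-values condition in [13] can be removed, but the price is exponential in $\kappa$, even for coercive problems. A basis of polynomial size requires at least of order $\kappa/\log\kappa$ such preconditioners in the worst case. The effect is visible in a standard PDE. In the whole-plane convection-diffusion example of Section 5 with Péclet number $20$, a million Krylov vectors from one preconditioner leave a relative error above $0.32$, while $1001$ snapshots give an error below $2\cdot10^{-5}$.

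Several ingredients are known. Krylov and Taylor spaces for SPD parametric problems are studied in [1, 2]. Spaces with several expansion points are the rational Krylov spaces of [15, 11, 12], and [3] is a recent single-factorization method. Green functions and Blaschke products are classical tools for Krylov convergence [6] and for widths [9]. For a single linear system, lower bounds for transpose-free methods appear in [5], and bounds involving a sector that contains the spectrum appear in [4].

The closest idea to ours is in Trefethen [17]: analytic continuation along a channel of half-width one loses digits at the rate $e^{-\pi x/2}$. Our contribution is to identify the channel that uniform stability guarantees, to show that it cannot be widened to leading order, and to derive (1.1). We know of no earlier sharp bound of this kind in terms of $\kappa$ and $L$.

Section 2 describes the method and the length $\ell$. Section 3 proves the upper bounds and Section 4 the matching lower bounds. Section 5 treats the convection-diffusion equation.

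## 2. Parametric Problems with Two Terms

Let $\mathcal H$ be a real Hilbert space, let $A_1,A_2:\mathcal H\to\mathcal H^*$ be bounded, and let $0\ne f\in\mathcal H^*$. Write $A[\vartheta]=\vartheta_1A_1+\vartheta_2A_2$. For $\vartheta\in\mathbb C^2$ this operator acts on the complexified spaces. Given a compact set $\mathcal P$ and a continuous map $\theta:\mathcal P\to\mathbb R^2$, we consider
$$A(\mu)u_\mu=f,\qquad A(\mu):=A[\theta(\mu)].$$
The problem is *$\kappa$-stable* if every $A(\mu)$ is bijective and
$$\|A(\mu)\|\le c_1,\qquad \|A(\mu)^{-1}\|\le 1/c_2,\qquad c_1/c_2\le\kappa ,$$
with $c_1,c_2$ independent of $\mu$. It is *$\kappa$-coercive* if, in addition, $\langle A(\mu)v,v\rangle\ge c_2\|v\|^2$ for all $v$ and $\mu$.

If $\vartheta\in\mathbb R^2$ and $B=A[\vartheta]^{-1}$ exists, set
$$\mathcal K_m[\vartheta]:={\rm Span}\big\{(BA[\vartheta'])^jBf:\ 0\le j<m\big\},$$
where $\vartheta'\in\mathbb R^2$ is not collinear with $\vartheta$. This space does not depend on $\vartheta'$ [13, Lemma 2.2], because another choice replaces $BA[\vartheta']$ by $aI+bBA[\vartheta']$ with $b\neq0$.

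> **Algorithm 2.1.** RKBM with $L$ preconditioners.
>
> **Input:** parameters $\mu_1,\dots,\mu_L\in\mathcal P$, integers $m_1,\dots,m_L\ge0$, and $B_l=A(\mu_l)^{-1}$.
>
> **Offline Stage:** construct $V=\mathcal K_{m_1}[\theta(\mu_1)]+\dots+\mathcal K_{m_L}[\theta(\mu_L)]$.
>
> **Online Stage:** for $\mu\in\mathcal P$, let $\hat u_\mu$ minimize $\|B_1(f-A(\mu)v)\|$ over $v\in V$.

For $L=1$ this is ${\rm RKBM}_1$ of [13] with the norm of $\mathcal H$. We call $V$ an *$L$-point Krylov space* of *size* $n=m_1+\dots+m_L$, and measure it by
$$\sigma(V):=\sup_{\mu\in\mathcal P}\frac{{\rm dist}(u_\mu,V)}{\|u_\mu\|}.$$
Since $B_1A(\mu)$ has condition number at most $\kappa^2$, we have $\|u_\mu-\hat u_\mu\|\le\kappa^2{\rm dist}(u_\mu,V)$. Lower bounds on $\sigma(V)$ apply to every online stage, including that of ${\rm RKBM}_2$. Both $V$ and $\sigma(V)$ depend on the vectors $\theta(\mu)$ only through the lines they span.

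**Remark 2.1.** Alternating between the preconditioners gives nothing more. If $\theta(\mu_k)$ and $\theta(\mu_l)$ are not collinear, the vectors $v_j=(B_kA(\mu_l))^jB_kf$ satisfy $B_lA(\mu_l)v_j=v_j$ and $B_lA(\mu_k)v_j=v_{j-1}$, where $v_{-1}=B_lf$. Hence $B_l$ maps ${\rm Span}\{f\}+A_1V+A_2V$ into the space obtained by raising $m_l$ by one. Our lower bounds therefore also count the solves in any such procedure.

### 2.1. Coefficient Curves

Let $e(z)=(\cos z,\sin z)$. A *regular curve* consists of an interval $\mathcal P=I$ with $0<|I|\le\pi$ and a map $\theta(\mu)=\rho(\mu)e(\mu)$, where $\rho:\mathbb R\to(0,\infty)$ is Lipschitz and $\pi$-periodic. We define
$$h(x):=\max_{\mu\in I}\rho(\mu)|\sin(\mu-x)|,\qquad q:=\frac\rho h,\qquad \ell:=\int_Iq(x)\,dx. \tag{2.1}$$
The functions $h$ and $q$ are positive, Lipschitz, and $\pi$-periodic. Equivalently,
$$\ell=\int_I\frac{|\det(\theta(\mu),\theta'(\mu))|}{\max_{\nu\in I}|\det(\theta(\mu),\theta(\nu))|}\,d\mu ,$$
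so $\ell$ is invariant under linear changes of the coefficients. When the curve is half the boundary of a symmetric convex body, $2\ell$ is the quotient girth studied by Faifman [8].

#### 2.1.1. The Half Circle

For $A(\mu)=\cos\mu\,A_1+\sin\mu\,A_2$ on $I=[0,\pi]$, we have $\rho=h=1$ and $\ell=\pi$.

#### 2.1.2. The Segment

The family $(1-t)A_1+tA_2$, $0\le t\le1$, corresponds to $I=[0,\pi/2]$ with
$$\rho(x)=\frac1{|\cos x|+|\sin x|},\qquad h(x)=\max(|\cos x|,|\sin x|).$$
Therefore $\ell=2\int_0^1(1+t)^{-1}dt=2\log2$.

### 2.2. The Hyperbolic Metric of a Thin Channel

All domains $G\subsetneq\mathbb C$ below are simply connected and symmetric about the real axis. Let $\lambda_G$ be the hyperbolic density, normalized to $2/(1-|z|^2)$ on the unit disk, and let $\delta_G$ be the hyperbolic distance. We use the following standard facts [10]:

- Holomorphic maps, in particular inclusions, do not increase the hyperbolic metric.
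- For real $x<x'$ in $G$, we have $\delta_G(x,x')=\int_x^{x'}\lambda_G$.
- A strip of half-width $W$ has density $\pi/(2W)$ on its axis.
- The Green function of $G$ is $g(\delta_G(z,z'))$, where

$$g(t)=\log\coth\frac t2=2\sum_{j\ {\rm odd}}\frac{e^{-jt}}j\ge2e^{-t}. \tag{2.2}$$

The next lemma is an elementary form of the classical strip estimates of Ahlfors and Warschawski.

**Lemma 2.2.** *Let $x\in G\cap\mathbb R$, $W>0$, $s>0$, and $\eta>0$.*

*(a) Suppose $G$ contains $\{x+t+iy:|t|<s,\ |y|<W-\eta|t|\}$, and $\tau:=\eta+{\rm sech}\frac{\pi s}{2W}\le\frac12$. Then $\lambda_G(x)\le(1+2\tau)\frac{\pi}{2W}$.*

*(b) Suppose $G$ is contained in $\{x+t+iy:|y|<W+\eta|t|\}$. Then $\lambda_G(x)\ge(1-2\eta)\frac{\pi}{2W}$.*

*Proof.* (a) Let $r=\sqrt{(1-\tau)/(1+\tau)}$ and write $X+iY={\rm artanh}(r\zeta)$ for $|\zeta|<1$. Then $|Y|<\pi/4$ and
$$\frac{\cosh2X-\cos2Y}{\cosh2X+\cos2Y}=|r\zeta|^2<r^2,$$
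which means $\cos2Y>\tau\cosh2X$. It follows that
$$\frac\pi2-2|Y|\ge\cos2Y>2\tau|X|,\qquad\cosh2X<\frac1\tau\le\cosh\frac{\pi s}{2W}.$$
Thus $\zeta\mapsto x+\frac{4W}\pi{\rm artanh}(r\zeta)$ maps the unit disk into $G$. This gives $\lambda_G(x)\le\pi/(2Wr)$, and $1/r\le1+2\tau$.

(b) We have $(W+\eta|t|)^2\le(1+\eta)(W^2+\eta t^2)$. Hence $G$ lies in the domain $y^2<b^2+t^2\tan^2\alpha$, where $b=W\sqrt{1+\eta}$, $\tan^2\alpha=\eta+\eta^2$, and $0<\alpha<\pi/2$. This domain is the conformal image of $|{\rm Im}\,w|<\alpha$ under $w\mapsto x+b\sinh w/\sin\alpha$. Therefore
$$\lambda_G(x)\ge\frac{\pi\sin\alpha}{2\alpha b}\ge\frac{\pi\cos\alpha}{2b}\ge\frac{\pi}{2W}(1+\eta)^{-3/2}\ge\frac\pi{2W}(1-2\eta).\qquad\square$$

## 3. Convergence of the RKBM

The error of a Krylov space vanishes to high order at the expansion points. The Schwarz lemma turns this into an estimate.

**Lemma 3.1.** *Let $\vartheta:G\to\mathbb C^2$ be holomorphic and real on $G\cap\mathbb R$. Assume that $A[\vartheta(z)]$ is invertible on $G$, and that $u(z)=A[\vartheta(z)]^{-1}f$ satisfies $\|u(z)\|\le M_0$. Let $x_1,\dots,x_L\in G\cap\mathbb R$ be distinct, and let $V=\sum_l\mathcal K_{m_l}[\vartheta(x_l)]$. Then*
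$${\rm dist}(u(x),V)\le M_0\exp\Big(-\sum_lm_l\,g(\delta_G(x,x_l))\Big),\qquad x\in G\cap\mathbb R.$$

*Proof.* Fix $l$ and write $\vartheta(z)=a(z)\vartheta(x_l)+b(z)\vartheta'$, where $\vartheta'$ is real and not collinear with $\vartheta(x_l)$. Then $a(x_l)=1$ and $b(x_l)=0$. With $B=A[\vartheta(x_l)]^{-1}$, we have near $x_l$
$$u(z)=\sum_{j\ge0}(-b(z))^ja(z)^{-j-1}(BA[\vartheta'])^jBf .$$
For a real unit vector $w\perp V$, the holomorphic function $(u(z),w)$ is therefore bounded by $M_0$ and vanishes to order at least $m_l$ at each $x_l$. Map $G$ onto the unit disk and divide by the Blaschke product with these zeros. The maximum principle gives the stated bound for $|(u(x),w)|$. Taking the supremum over $w$ completes the proof. $\square$

The key observation is that stability for real parameters gives invertibility in a channel of half-width about $1/(\kappa q)$.

**Lemma 3.2.** *Let $I$ be a compact interval with $|I|\le\pi$, let $\kappa\ge1$, and let $\rho,h:I\to[1/M,M]$ be $M$-Lipschitz. Put $q=\rho/h$. Assume that for each $x\in I$ there is $t\in[-M,M]$ such that*
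$$\|A[e(x)]\|\le\frac1{\rho(x)},\qquad\|A[e(x)]^{-1}\|\le\kappa\rho(x),\qquad\|A[e'(x)-te(x)]\|\le\frac1{h(x)}. \tag{3.1}$$
*Then $u(x)=A[e(x)]^{-1}f$ satisfies, for all $x,x_0\in I$,*
$$\frac{{\rm dist}(u(x),\mathcal K_m[e(x_0)])}{\|u(x)\|}\le C\kappa^2\exp\Big(-c\,m\exp\Big(-\frac{\pi\kappa}2\Big|\int_{x_0}^xq\,\Big|\Big)\Big),$$
*where $C,c>0$ depend only on $M$.*

*Proof.* Fix $x\in I$ and let $T=A[e(x)]^{-1}A[e'(x)-te(x)]$, so that $\|T\|\le\kappa q(x)$. Since $e(x+z)=\cos z\,e(x)+\sin z\,e'(x)$,
$$A[e(x+z)]=A[e(x)]\big((\cos z+t\sin z)I+\sin z\,T\big). \tag{3.2}$$
Set $W(x)=1/((\kappa+1)q(x))$. For $z=iy$ with $|y|<W(x)$, we have $|\cos z+t\sin z|\ge\cosh y$ and $|\sin z|\le|y|\cosh y$. By the Neumann series, the last factor in (3.2) has an inverse of norm at most $\kappa+1$. The same holds for all complex $|z|<c_0/\kappa$, if $c_0=c_0(M)$ is small.

Let $G$ be the union of $\{x+iy:x\in{\rm int}\,I,\ |y|<W(x)\}$ and the open disks of radius $c_0/\kappa$ centered on $I$. Its vertical sections are symmetric intervals, so it is simply connected. By (3.1) and (3.2),
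$$\sup_{z\in G}\|u(z)\|\le C\kappa^2\|f\|\le C\kappa^2\|u(x)\|,\qquad x\in I. \tag{3.3}$$

The function $W$ is $\eta$-Lipschitz with $\eta=C/\kappa$. With $s={\rm dist}(x,\partial I)$, we claim that
$$\lambda_G(x)\le\frac{\pi\kappa}2q(x)+C+C\kappa e^{-c\kappa s},\qquad x\in I.$$
If $\eta+{\rm sech}(\pi s/(2W(x)))\le1/2$, this follows from Lemma 2.2(a). Otherwise $\kappa\le C$ or $\kappa s\le C$. The claim then follows from the bound $\lambda_G(x)\le2\kappa/c_0$ given by the disk centered at $x$.

Integration yields $\delta_G(x,x_0)\le\frac{\pi\kappa}2|\int_{x_0}^xq|+C$. Lemma 3.1, (2.2), and (3.3) now give the result. $\square$

For arbitrary parameter sets we use two facts about an origin-symmetric convex body $K\subset\mathbb R^2$ [16]. By John's theorem, a linear image of $K$ lies between the centered disks of radii $1$ and $\sqrt2$. By the Blaschke–Santaló inequality, $K$ and its polar body satisfy $|K||K^\circ|\le\pi^2$.

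**Theorem 3.3.** *Consider a $\kappa$-stable problem in one of the following cases.*

1. *The coefficients form a regular curve, and $\ell$ is given by (2.1).*
2. *The set $\mathcal P$ is connected, and $\ell:=\pi$.*
3. *The set $\mathcal P$ is connected, the problem is $\kappa$-coercive, and $\ell:=2\log2$.*

*For every $L\ge1$ there are $\mu_1,\dots,\mu_L\in\mathcal P$, independent of $f$, such that the choice $m_1=\dots=m_L=m$ gives*
$$\sigma(V)\le C\kappa^2\exp\big(-c\,m\,e^{-\pi\kappa\ell/(4L)}\big). \tag{3.4}$$
*For $L=1$ and an arbitrary $\mu_1\in\mathcal P$, (3.4) holds with $2\ell$ in place of $\ell$. The constants depend only on the curve in case 1 and are absolute in cases 2 and 3.*

*Proof. Case 1.* Scale the operators so that $c_1=1$. The first two conditions in (3.1) are then immediate. If $\nu$ attains the maximum defining $h(x)$, then
$$\theta(\nu)=\rho(\nu)\cos(\nu-x)\,e(x)\pm h(x)\,e'(x).$$
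Dividing by $\pm h(x)$ gives the third condition.

Split $I$ into $L$ intervals of equal length for the measure $q\,dx$, and let the $\mu_l$ be their midpoints for this measure. Each $x\in I$ satisfies $|\int_{\mu_l}^xq|\le\ell/(2L)$ for some $l$, so Lemma 3.2 gives (3.4). For an arbitrary single point, use $|\int_{\mu_1}^xq|\le\ell$.

*Case 2.* If all $A(\mu)$ are proportional, one vector is exact. Otherwise $K=\{\vartheta\in\mathbb R^2:\|A[\vartheta]\|\le1\}$ is a symmetric convex body. After a linear change of the coefficients, it lies between the disks of radii $1$ and $\sqrt2$. Define
$$\rho(x)=\|A[e(x)]\|^{-1},\qquad h(x)=\max_{\vartheta\in K}\vartheta\cdot e'(x).$$
Both functions take values in $[1,\sqrt2]$ and are $2$-Lipschitz.

Since $\mathcal P$ is connected, the lines spanned by the $\theta(\mu)$ are exactly those spanned by $e(x)$ for $x$ in some compact interval $I$ with $|I|\le\pi$. On $I$, the operator $A[e(x)]$ has condition number at most $\kappa$. This gives the first two conditions in (3.1). The third follows as before from a maximizing $\vartheta\in K$, with $|t|\le\sqrt2$. Thus Lemma 3.2 applies with $M=2$. Finally,
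$$\int_Iq\le\Big(\int_0^\pi\rho^2\Big)^{1/2}\Big(\int_0^\pi h^{-2}\Big)^{1/2}=\sqrt{|K||K^\circ|}\le\pi ,$$
and we choose the points as in case 1.

*Case 3.* Boundedness and coercivity hold with the same constants on the convex hull of $\theta(\mathcal P)$. This hull avoids the origin, so it lies in an open half-plane. Join two points of $\theta(\mathcal P)$ with the smallest and largest polar angles. By connectedness, this segment spans the same lines as $\theta(\mathcal P)$. If it spans only one line, one vector is exact. Otherwise a linear change turns it into the segment of Subsection 2.1.2, and case 1 applies. $\square$

**Remark 3.4.** Connectedness cannot be dropped, by the classical shift example for GMRES (cf. [14]). Let $\mathcal P$ have two points, with operators $I$ and the bilateral shift on $\ell^2(\mathbb Z)$, and let $f$ be a coordinate vector. Then $\kappa=1$, but the Krylov space at either point is orthogonal to the solution at the other.

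### 3.1. Kolmogorov $n$-width

Let $\mathcal M=\{u_\mu:\mu\in\mathcal P\}$ and $d_n(\mathcal M)=\inf_{\dim V\le n}\sup_\mu{\rm dist}(u_\mu,V)$. Theorem 3.3 gives an analogue of [13, Corollary 2.4] without symmetry or coercivity.

**Corollary 3.5.** *For a $\kappa$-stable problem with connected $\mathcal P$,*
$$d_n(\mathcal M)\le C\kappa^2e^{-cn/\kappa}\,\|f\|/c_2,$$
*with absolute constants $C,c>0$.*

*Proof.* Take $L=\lceil\kappa\rceil$ and $m=\lfloor n/L\rfloor$ in (3.4), and use $\|u_\mu\|\le\|f\|/c_2$. $\square$

## 4. Lower Bounds

We now construct, for each large $\kappa$, one problem that is hard for every choice of the $\mu_l$ and $m_l$. The first lemma finds a parameter that is poorly served by a given choice.

**Lemma 4.1.** *Let $J\subset\mathbb R$ be an interval of length $\Lambda\ge L$. Let each of $Z_1,\dots,Z_L\subset\mathbb R$ be a single point or a coset of $\Lambda_0\mathbb Z$, where $\Lambda_0\ge\Lambda$. If $n=\sum_lm_l$, then some $t\in J$ satisfies*
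$$\sum_{l=1}^Lm_l\sum_{z\in Z_l}g(|t-z|)\le\frac{9n}L\,e^{-\Lambda/(2L)}.$$

*Proof.* Put $R=\Lambda/(2L)-1/2\ge0$, and let $E$ be the set of points of $J$ at distance at least $R$ from every $Z_l$. Then $|E|\ge\Lambda-2LR=L$. For fixed $l$, the sets $E-z$ with $z\in Z_l$ are disjoint up to null sets and lie in $\{|t|\ge R\}$. By (2.2), the integral of the left-hand side over $E$ is at most
$$2n\int_R^\infty g=4n\sum_{j\ {\rm odd}}\frac{e^{-jR}}{j^2}\le\frac{\pi^2}2ne^{-R}.$$
Divide by $|E|$ and note that $\pi^2\sqrt e/2<9$. $\square$

**Theorem 4.2.** *For every regular curve there are constants $\kappa_0$ and $C$ with the following property. For each $\kappa\ge\kappa_0$ there is a $\kappa$-stable problem on this curve such that every $L$-point Krylov space of size $n$, with $L\le\kappa\ell$, satisfies*
$$\sigma(V)\ge\frac1{3\kappa^2}\exp\Big(-\frac{Cn}L\,e^{-\pi\kappa\ell/(4L)}\Big). \tag{4.1}$$
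*For the segment, the problem can be chosen $\kappa$-coercive.*

*Proof.* All constants depend only on the curve, and $\kappa$ is large.

*Step 1: the problem.* Define
$$W(s)=\frac1{(\kappa-1)q(s)}+\frac2{\kappa^2},\qquad\Sigma=\Big\{s+iy:\ 0\le s<\pi,\ \big||y|-W(s)\big|<\frac2{\kappa^2}\Big\}.$$
Regard $\mathcal H=L^2(\Sigma;\mathbb C)$, with area measure, as a real Hilbert space, and identify it with its dual. Let $f=1$, and let $A[\vartheta]$, for real $\vartheta$, be multiplication by
$$a_\zeta(\vartheta)=\frac{\vartheta_2\cos\zeta-\vartheta_1\sin\zeta}{h(s)},\qquad\zeta=s+iy\in\Sigma .$$
For $\mu\in I$ we have $a_\zeta(\theta(\mu))=\rho(\mu)\sin(\mu-\zeta)/h(s)$. With $d=|\sin(\mu-s)|$, it follows that
$$|a_\zeta(\theta(\mu))|^2=\frac{\rho(\mu)^2}{h(s)^2}\big(d^2+\sinh^2y\big).$$
Since $\rho(\mu)d\le h(s)$ and $|y|\le C/\kappa$, this is at most $1+C\kappa^{-2}$.

Because $\rho$ is positive, Lipschitz, and $\pi$-periodic, $\rho(s)\le\rho(\mu)(1+Md)$ for a constant $M$. The Cauchy–Schwarz inequality gives $|y|(1+Md)\le\sqrt{y^2+d^2}\sqrt{1+M^2y^2}$. Hence
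$$|a_\zeta(\theta(\mu))|\ge\frac{q(s)|y|}{\sqrt{1+M^2y^2}}\ge\frac1{(\kappa-1)(1+C\kappa^{-2})}=:c_2 .$$
Thus $c_1/c_2\le(\kappa-1)(1+C\kappa^{-2})\le\kappa$, and the problem is $\kappa$-stable.

For the segment, $\{a_\zeta(\theta(\mu)):\mu\in I\}$ is a segment in $\mathbb C$. Let $p_\zeta$ be its point nearest to the origin, and multiply $a_\zeta$ by $\overline{p_\zeta}/|p_\zeta|$. The real part is then at least $|p_\zeta|\ge c_2$, so the problem is $\kappa$-coercive. This unimodular factor does not affect the remaining steps.

*Step 2: a poorly served parameter.* Let $G=\{x+iy:x\in\mathbb R,\ |y|<W(x)\}$. Since $W$ is $(C/\kappa)$-Lipschitz, Lemma 2.2(b) gives $\lambda_G(x)\ge\frac{\pi\kappa}2q(x)-C$. Therefore
$$\Lambda:=\int_I\lambda_G\ge\frac{\pi\kappa\ell}2-C\ge\kappa\ell\ge L .$$
The density $\lambda_G$ is $\pi$-periodic. In the coordinate $\int_0^x\lambda_G$, the set $\mu_l+\pi\mathbb Z$ becomes a coset of $\Lambda_0\mathbb Z$, where $\Lambda_0=\int_0^\pi\lambda_G\ge\Lambda$. Omitting indices with $m_l=0$, define
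$$U(z)=\sum_lm_l\sum_{k\in\mathbb Z}g\big(\delta_G(z,\mu_l+k\pi)\big).$$
The distances grow linearly in $|k|$, so the series converges locally uniformly away from its poles. By Lemma 4.1, there is $\mu\in I$ with
$$U(\mu)\le\frac{9n}Le^{-\Lambda/(2L)}\le\frac{Cn}Le^{-\pi\kappa\ell/(4L)}. \tag{4.2}$$
In particular, $\theta(\mu)$ is not collinear with any $\theta(\mu_l)$.

*Step 3: the error.* Since $B_lf=B_lA(\mu)u_\mu$, the space $V$ is spanned by the vectors $(B_lA(\mu))^ju_\mu$ with $1\le j\le m_l$. For $v\in V$ we thus have $u_\mu-v=r\,u_\mu$, where
$$r(\zeta)=1-\sum_l\sum_{j=1}^{m_l}c_{lj}\Big(\frac{\sin(\mu-\zeta)}{\sin(\mu_l-\zeta)}\Big)^j . \tag{4.3}$$
The function $\log|r|-U$ is $\pi$-periodic. It extends subharmonically to all of $G$, because the poles of $U$ dominate those of $\log|r|$. We have $r(\mu)=1$ and $U\ge0$, so the maximum principle on the annulus $G/\pi\mathbb Z$ gives
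$$\max_{\partial G}|r|\ge e^{-U(\mu)}.$$

The disk of radius $\kappa^{-2}$ about a maximizing point lies in $\Sigma$ modulo $\pi$, and $r$ is holomorphic there. Its area is $\pi\kappa^{-4}$, while $|\Sigma|=8\pi\kappa^{-2}$. Also, $|u_\mu|$ varies on $\Sigma$ by a factor of at most $\kappa$. The sub-mean value inequality for $|r|^2$ now yields
$$\frac{\|u_\mu-v\|^2}{\|u_\mu\|^2}\ge\frac1{\kappa^2|\Sigma|}\int_\Sigma|r|^2\ge\frac{e^{-2U(\mu)}}{8\kappa^4}.$$
Together with (4.2), this proves (4.1). $\square$

For a class of problems, let $n^*(L,\varepsilon)$ be the smallest $n$ such that each problem in the class has an $L$-point Krylov space of size at most $n$ with $\sigma(V)\le\varepsilon$. The $\mu_l$ and $m_l$ may depend on the problem in any way. The following is our main result.

**Theorem 4.3.** *Consider one of the following classes:*

1. *all $\kappa$-stable problems on a fixed regular curve, with $\ell$ given by (2.1);*
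2. *all $\kappa$-stable problems with connected $\mathcal P$, with $\ell=\pi$;*
3. *all $\kappa$-coercive problems with connected $\mathcal P$, with $\ell=2\log2$.*

*For $\kappa\ge\kappa_0$, $1\le L\le\kappa\ell$, and $0<\varepsilon\le\kappa^{-3}$,*
$$c\,L\,e^{\pi\kappa\ell/(4L)}\log\frac1\varepsilon\ \le\ n^*(L,\varepsilon)\ \le\ C\,L\,e^{\pi\kappa\ell/(4L)}\log\frac1\varepsilon .$$
*The positive constants $\kappa_0,c,C$ depend only on the curve in case 1 and are absolute in cases 2 and 3.*

*Proof.* The upper bound follows from (3.4) with $n=Lm$, since $\log(C\kappa^2/\varepsilon)\le C\log(1/\varepsilon)$. For the lower bound, apply Theorem 4.2 to the given curve, the half circle, and the segment, respectively. For $\kappa\ge9$ we have $3\kappa^2\le\varepsilon^{-5/6}$. Hence $\sigma(V)\le\varepsilon$ and (4.1) force
$$\frac{Cn}Le^{-\pi\kappa\ell/(4L)}\ge\frac16\log\frac1\varepsilon.\qquad\square$$

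For $\varepsilon=\kappa^{-3}$ and $L\le\kappa\ell$, the size $n^*$ is therefore bounded by a power of $\kappa$ exactly when $L$ is at least a constant multiple of $\kappa/\log\kappa$.

**Remark 4.4.** Given any bound $N$ on the size, (4.1) also holds for a matrix problem. Each $r$ in (4.3) is a rational function of $e^{2i\zeta}$ of degree at most $N$, with poles on the unit circle. After normalizing the numerators, these functions form a compact family of nonzero continuous functions on $\overline\Sigma$. A sufficiently fine Riemann sum therefore integrates every $|r|^2$ with relative error at most $1/10$. Replace area measure by this sum. Then $A_1$ and $A_2$ are real block diagonal matrices with $2\times2$ blocks, and (4.1) persists because $0.9/8>1/9$.

## 5. Convection-Diffusion Equation with Varying Wind

In the convection-diffusion example of [13], the wind has a fixed direction, so the SPD diffusion operator belongs to the family and serves as the preconditioner. We now let the direction vary:
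$$-\Delta u_\mu+2P\,(1,\mu)\cdot\nabla u_\mu+u_\mu=e^{-|x|^2}\quad\text{in }\mathbb R^2,\qquad\mu\in[-1,1]. \tag{5.1}$$
Here $\mathcal H=H^1(\mathbb R^2)$, $\theta(\mu)=(1,\mu)$, and $P$ is a Péclet number. At the frequency $s(\cos\psi,\sin\psi)$, the symbol of $A(\mu)$ is
$$(1+s^2)\big(1+i\beta(\cos\psi+\mu\sin\psi)\big),\qquad\beta=\frac{2Ps}{1+s^2}\le P. \tag{5.2}$$
Thus (5.1) is $\kappa$-coercive with $\kappa=\sqrt{1+2P^2}$. By Corollary 3.5, its Kolmogorov width decays at least like $P^2e^{-cn/P}$. In contrast, the error of a single Krylov space stays of order one for exponentially many steps.

**Theorem 5.1.** *Let $P\ge5$ and $1\le L\le P$. Every $L$-point Krylov space of size $n$ for (5.1) satisfies*
$$\sigma(V)\ge\frac13\exp\Big(-\frac{9n}L\,e^{-P/L}\Big).$$

*Proof.* The second factor in (5.2) equals $i\beta\sin\psi\,(\mu-\zeta)$, where
$$\zeta=-\cot\psi+\frac i{\beta\sin\psi}.$$
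For fixed $s$, the point $\zeta$ traces both boundary curves of $G_\beta=\{x+iy:\beta^2y^2<1+x^2\}$. Let $\alpha=\arctan(1/\beta)$. The map $\Phi(w)=\sinh w/\cos\alpha$ takes $|{\rm Im}\,w|<\alpha$ conformally onto $G_\beta$. Moreover, $\zeta=\Phi(X\pm i\alpha)$ with $\sinh X=-\cot\psi$.

We use only the frequencies $1/2\le s\le2$. For these, $\beta\ge\beta_0:=4P/5\ge4$ and $\cos\alpha\ge0.97$. With $\alpha_0=\arctan(1/\beta_0)$, the hyperbolic length of $[-1,1]$ in $G_{\beta_0}$ is
$$\frac\pi{\alpha_0}\,{\rm arsinh}(\cos\alpha_0)\ge0.85\,\pi\beta_0\ge2P.$$
Since $G_\beta\subset G_{\beta_0}$, Lemma 4.1 gives a single $\mu\in[-1,1]$ such that
$$\sum_lm_l\,g\big(\delta_{G_\beta}(\mu,\mu_l)\big)\le U_0:=\frac{9n}Le^{-P/L}\qquad\text{for all }\beta\ge\beta_0 .$$

Let $v\in V$. As in (4.3), the Fourier transform of $u_\mu-v$ is that of $u_\mu$ multiplied by
$$r(\zeta)=1-\sum_l\sum_{j=1}^{m_l}c_{lj}\Big(\frac{\mu-\zeta}{\mu_l-\zeta}\Big)^j.$$
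Multiplying $r$ by the Blaschke product of $G_\beta$ with zeros of order $m_l$ at $\mu_l$ gives a bounded holomorphic function. If $\omega$ is harmonic measure of $G_\beta$ at $\mu$, then $r(\mu)=1$ implies
$$\int|r|^2d\omega\ge e^{-2U_0}. \tag{5.3}$$

By Plancherel's theorem, with a constant $C_P$ independent of $v$,
$$\|u_\mu-v\|^2=C_P\int_0^\infty e^{-s^2/2}\int|r|^2d\nu_s\,ds,\qquad d\nu_s=\frac{\beta\,d\psi}{1+\beta^2(\cos\psi+\mu\sin\psi)^2}. \tag{5.4}$$
The total mass of $\nu_s$ is $2\pi\beta/\sqrt{1+\beta^2(1+\mu^2)}\le2\pi$ for every $s$.

It remains to compare $\nu_s$ with $\omega$. Write $\mu=\Phi(X_0)$, so that $e^{|X_0|}\le1+\sqrt2$. On either boundary curve, $|\sin\psi|=1/\cosh X$ and $d\psi=dX/\cosh X$. Hence
$$d\nu_s=\frac{\cosh X\,dX}{\beta|\mu-\zeta|^2}=\frac{\cos\alpha\,\cosh X}{\cosh(X+X_0)+\cos\alpha}\cdot\frac{\sin\alpha\,dX}{\cosh(X-X_0)-\cos\alpha}.$$
For $1/2\le s\le2$, the first factor is at least $0.97/(2+\sqrt2)>1/4$. The second is $2\pi$ times harmonic measure on one side of a strip of width $\pi$, seen from distance $\alpha$. That strip contains $|{\rm Im}\,w|<\alpha$ and shares this side with it. By monotonicity of harmonic measure, $\nu_s\ge\frac\pi2\omega$.

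Combining this with (5.3) and (5.4), and using $v=0$ in (5.4) for the denominator, we obtain
$$\frac{\|u_\mu-v\|^2}{\|u_\mu\|^2}\ge\frac{e^{-2U_0}}4\cdot\frac{\int_{1/2}^2e^{-s^2/2}ds}{\int_0^\infty e^{-s^2/2}ds}\ge\frac{0.57}4e^{-2U_0}\ge\frac{e^{-2U_0}}9.\qquad\square$$

For comparison, let $V$ be spanned by $n$ equally spaced snapshots in $[-1,1]$, including the endpoints. On the strip $|{\rm Im}\,z|<1/(2P)$, the second factor in (5.2) has real part at least $1/2$, so $\|u_z\|\le2\|f\|\le2\kappa\|u_\mu\|$. The hyperbolic spacing of the nodes is $\Delta_n=2\pi P/(n-1)$, and the $k$-th nearest node to any $\mu$ lies within $k\Delta_n$. Lemma 3.1 and (2.2) give
$$\sigma(V)\le2\kappa\exp\Big(-2\sum_{k=1}^ne^{-k\Delta_n}\Big).$$
For $P=20$ and $n=1001$, this is below $2\cdot10^{-5}$. For the same equation, Theorem 5.1 with $L=1$ and $n=10^6$ gives $\sigma(V)>0.32$.

Theorem 5.1 concerns the whole plane. On a fixed bounded domain, $B_lA(\mu)$ is a compact perturbation of the identity and convergence is eventually superlinear. We do not estimate the length of the initial plateau in that case.
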